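# How much can known flat regions hurt the maximum likelihood estimator of a monotone probability mass function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each fixed monotone probability mass function, the maximum likelihood estimator that uses the true flat regions is asymptotically at least as good as the Grenander estimator. We show that this does not hold uniformly, in squared $l_2$ or Hellinger loss, and we find the size of the failure. Fix a finite support and take the worst ratio of the two risks over mass functions bounded away from zero, as the sample size tends to infinity. On all sufficiently long chains this ratio lies between $1+c$ and $400$, for an absolute $c>0$. On grids of any dimension $d\ge2$ it tends to infinity with the side length. Its maximum over partial orders with at most $k$ points and width at most $\omega$ has exact order $\min(k^{1/3},\omega^{1/2})$.

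## 1 Introduction

In this paper we ask whether the maximum likelihood estimator (MLE) of a monotone discrete distribution always gains from being told where the distribution is flat. Without this information the MLE is the Grenander estimator, studied on the integers by Jankowski and Wellner [8] and on general ordered sets by Anevski and Pastukhov [3]. For risk bounds in the corresponding Gaussian regression problem, and for the role of flat regions there, see [4, 6, 7].

Our starting point is the paper [2] by Anevski and Pastukhov, which introduced the MLE with known flat regions. Lemma 5 of [2] shows that, at every fixed distribution, its limiting risk is at most that of the Grenander estimator. The simulations in [2] suggest the same ordering in finite samples.

To describe the estimators, let $(\mathcal X,\preceq)$ be a partially ordered set with $k$ points, $2\le k<\infty$. Its width $\omega$ is the largest size of an antichain, that is, of a set of pairwise incomparable points. The setting of [2] is the chain $\{1,\dots,k\}$, for which $\omega=1$. Let
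$$K=\{f\in\mathbb R^{\mathcal X}: f_x\ge f_{x'}\text{ whenever }x\preceq x'\}$$
be the cone of decreasing vectors. The flat regions of $\theta\in K$ are its level sets, and we put
$$K(\theta)=\{f\in K: f\text{ is constant on each flat region of }\theta\}.$$

Let $\hat p_n$ be the empirical mass function of $n$ independent observations from a probability mass function $p\in K$. Write $\Pi_F$ for the Euclidean projection onto $F$. The Grenander estimator and the MLE with known flat regions are
$$\hat p_n^G=\Pi_K\hat p_n,\qquad \hat p_n^*=\Pi_{K(p)}\hat p_n,$$
see [2] and Chapter 1 of [12]. Throughout, $\mathcal L$ is either of the losses
$$l_2^2(f,p)=\sum_x(f_x-p_x)^2,\qquad H^2(f,p)=\frac12\sum_x(\sqrt{f_x}-\sqrt{p_x})^2 .$$
Define
$$\rho_n(p)=\frac{\mathbb E\,\mathcal L(\hat p_n^*,p)}{\mathbb E\,\mathcal L(\hat p_n^G,p)},\qquad
\Lambda(\mathcal X)=\sup_{0<\delta\le 1/k}\ \limsup_{n\to\infty}\ \sup_{p:\ \min_xp_x\ge\delta}\rho_n(p),$$
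where $p$ ranges over decreasing probability mass functions. On a finite chain, the result of [2] says that $\lim_n\rho_n(p)\le1$ for each strictly positive $p$. We shall see that this is true on every finite partial order. If it held for all $n$, or even uniformly on compact sets of strictly positive $p$, we would have $\Lambda(\mathcal X)=1$.

The closest earlier work is by Al-Ghattas [1]. In the Gaussian model with large noise, he constructed nested compact convex sets, such as a segment inside a triangle, for which the smaller correct constraint gives the larger risk. He also noted that, by the formula of Oymak and Hassibi [11], this cannot happen to first order when the parameter is fixed and the noise vanishes. It is classical that an order restriction can increase the error of a single coordinate, see Lee [9]. We do not know of an earlier example in which adding correct equalities to an order restriction increases the total risk.

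Our aim is to find the size of $\Lambda$. For the chain we prove that, with absolute constants $c>0$ and $k_0$,
$$1+c\le\Lambda(\{1,\dots,k\})\le400\qquad\text{for all }k\ge k_0. \tag{1}$$
Thus, in the setting of [2] itself, the finite sample ordering fails at every sufficiently large sample size. Our main result is that, up to absolute constant factors,
$$\max\{\Lambda(\mathcal X):2\le|\mathcal X|\le k,\ \operatorname{width}(\mathcal X)\le\omega\}\asymp\min(k^{1/3},\omega^{1/2}). \tag{2}$$
The ratio is also unbounded for ordinary multivariate monotone distributions. With the coordinatewise order and $L$ large,
$$\Lambda(\{1,\dots,L\}^d)\ge
\begin{cases}c\,(\log L)^{3/4},&d=2,\\ c_d\,(L/\log L)^{(d-2)/(2d+2)},&d\ge3.\end{cases} \tag{3}$$

The examples for (2) and (3) are built in three steps.

1. Divide $\mathcal X$ into layers that are antichains, and take a vector that drops by the same small amount between successive large layers.
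2. Change it slightly, so that long runs of layers form flat regions of two layers each, while between these runs there are no ties. Call the result $\theta$, and its average $\bar\theta$.
3. Sample from $p_n=1/k+(\theta-\bar\theta)/\sqrt{nk}$.

The intuition is that noise in a large antichain pushes the fitted values on its two sides apart. For the Grenander estimator, the pushes from successive layers nearly cancel. Pooling the flat regions removes some of them, and the remaining ones create a large bias.

The rest of the paper has two parts. In Section 2, Lemma 1 reduces the comparison to a Gaussian model, and Lemmas 2 and 3 bound the risk ratio in that model. They give the upper bounds in Theorem 1. Section 3 contains the examples: Lemma 4 and Theorem 2 complete (1), Lemmas 5 and 6 and Theorem 3 complete (2), and Lemmas 7 and 8 and Theorem 4 prove (3).

## 2 Proof of the Gaussian approximation and risk bounds

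We first fix notation and recall some standard facts. We write $\|\cdot\|$ for the Euclidean norm, $f(A)=\sum_{x\in A}f_x$ and $\operatorname{Av}_f(A)=f(A)/|A|$. Real functions act on vectors coordinatewise. A set $A$ is a lower set if $1_A\in K$, and its complement is then an upper set. The letters $c,C$ denote positive constants, which may change between appearances and are absolute unless stated otherwise.

Let $F$ be $K$ or one of the cones $K(\theta)$, and let $\hat y=\Pi_Fy$. By Chapter 1 of [12],
$$\langle y-\hat y,f\rangle\le0\quad(f\in F),\qquad \langle y-\hat y,\psi(\hat y)\rangle=0\quad(\psi:\mathbb R\to\mathbb R). \tag{4}$$
Conversely, the first condition and $\langle y-\hat y,\hat y\rangle=0$ characterise $\hat y$ within $F$. The maps $\Pi_F$ and $I-\Pi_F$ are 1-Lipschitz. The projection is positively homogeneous, preserves sums, commutes with adding constants, and takes values in $[\min y,\max y]$. Also,
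$$(\Pi_Ky)_x=\max_{A\ni x,\ A\text{ lower}}\ \min_{B\ni x,\ B\text{ upper}}\operatorname{Av}_y(A\cap B). \tag{5}$$

Let $Z$ be a standard Gaussian vector. By the Poincaré inequality, an $a$-Lipschitz function of $Z$ has variance at most $a^2$. Put
$$R_F(\theta)=\mathbb E\|\Pi_F(\theta+Z)-\theta\|^2,\qquad R^G(\theta)=R_K(\theta),\qquad R^*(\theta)=R_{K(\theta)}(\theta).$$
Since $I-\Pi_F$ is 1-Lipschitz,
$$\big|R_F(\theta)^{1/2}-R_F(\theta')^{1/2}\big|\le\|\theta-\theta'\|. \tag{6}$$

The first lemma applies the splitting into level sets used in [3, 8] to distributions that move with $n$.

**Lemma 1.** *Let $p_n$ be decreasing probability mass functions converging to a strictly positive $q$. For a level set $B$ of $q$, with value $q_B$, let $\theta_{n,B}=\sqrt{n/q_B}\;p_n|_B$. Put $c_B=q_B$ if $\mathcal L=l_2^2$, and $c_B=1/8$ if $\mathcal L=H^2$. Then, for $\bullet\in\{*,G\}$,*
$$n\,\mathbb E\,\mathcal L(\hat p_n^\bullet,p_n)=\sum_Bc_B\big\{R^\bullet(\theta_{n,B})-q_B|B|\big\}+o(1), \tag{7}$$
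*where the Gaussian risks are computed on the ordered set $B$. Moreover, on any partial order with at least two points, $R^G(\theta)\ge3/2$ for all $\theta\in K$.*

**Proof.** For large $n$, each flat region of $p_n$ lies inside one $B$. Let $\tilde p_n$ be obtained by projecting $\hat p_n$ separately on each $B$. Suppose that $\|\hat p_n-q\|_\infty$ is less than half the smallest gap between values of $q$. Then $\tilde p_n$ also satisfies the constraints between different level sets, and so equals $\hat p_n^\bullet$. This event has probability tending to one. Both $n\|\tilde p_n-p_n\|^2$ and $n\|\hat p_n^\bullet-p_n\|^2$ are at most $n\|\hat p_n-p_n\|^2$, which has bounded second moment. We may therefore work with $\tilde p_n$.

The vector $Z_n=\sqrt{n/q_B}\,(\hat p_n-p_n)|_B$ converges in law to $Z'\sim\mathcal N(0,I-q_B11^T)$. By Skorokhod representation and uniform integrability, we may assume convergence in $L^2$. Projections are 1-Lipschitz, so
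$$n\,\mathbb E\|(\tilde p_n-p_n)|_B\|^2=q_B\,\mathbb E\|\Pi(\theta_{n,B}+Z')-\theta_{n,B}\|^2+o(1),$$
where $\Pi$ is the relevant projection on $B$. The components of $Z'$ and $Z$ orthogonal to the constants have the same law. Along the constants their variances are $1-q_B|B|$ and $1$, and $\Pi$ leaves that component unchanged. Hence the last expectation equals $R^\bullet(\theta_{n,B})-q_B|B|$. This proves (7) for $l_2^2$.

The loss $H^2$ weights the squared error at $x$ by $\frac12\big((\hat p^\bullet_{n,x})^{1/2}+p_{n,x}^{1/2}\big)^{-2}$. This weight is bounded and tends in probability to $1/(8q_x)$, which gives (7) for $H^2$.

Finally, let $h=\Pi_K(\theta+Z)-\theta$, and choose a minimal point $x$ and a different maximal point $x'$. Applying (4) to $1_{\{x\}}$ and $-1_{\{x'\}}$ gives $h_x-h_{x'}\ge Z_x-Z_{x'}$. The component of $h$ along the constants has second moment one. Therefore $R^G(\theta)\ge1+\frac12\mathbb E(Z_x-Z_{x'})_+^2=3/2$. $\square$

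If $p_n=q$ is fixed, then $\theta_{n,B}$ is constant and $R^*(\theta_{n,B})=1\le R^G(\theta_{n,B})$. So the pointwise comparison of [2] holds on every finite partial order. If instead $p_n=1/k+(\theta-\bar\theta)/\sqrt{nk}$ with $\theta\in K$, we obtain
$$\Lambda(\mathcal X)\ge\lim_{n\to\infty}\rho_n(p_n)=\frac{R^*(\theta)-1}{R^G(\theta)-1}. \tag{8}$$

In the next two lemmas we fix $\theta\in K$ and write
$$Y=\theta+Z,\qquad\hat\theta=\Pi_KY,\qquad h=\hat\theta-\theta,\qquad R=\mathbb E\|h\|^2 .$$
On a chain, approximation by vectors with few values gives upper bounds for $R$, see [4]. We need a statement in the opposite direction, valid for all partial orders.

**Lemma 2.** *There are numbers $a_1<\dots<a_m$ with $1\le m\le3R$ and*
$$\sum_x\min_j(\theta_x-a_j)^2\le4R.$$

**Proof.** Put $a_0=-\infty$. Given $a_{j-1}$, stop if $\sum_x(\theta_x-a_{j-1})_+^2\le1$. Otherwise, by continuity, choose $a_j>a_{j-1}$ so that the function
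$$\phi_j(u)=\big(\min\{u-a_{j-1},\,a_j-u\}\big)_+$$
satisfies $\|\phi_j(\theta)\|=1$. Each interval $(a_{j-1},a_j)$ contains a value of $\theta$, so the procedure ends with some $1\le m\le k$. By construction, $\sum_x\min_j(\theta_x-a_j)^2\le m+1$. The vectors $v_j=\phi_j(\theta)$ have disjoint supports and are therefore orthonormal.

Almost surely, the derivative $J$ of $\Pi_K$ at $Y$ is the orthogonal projection onto the span of the smallest face of $K$ containing $\hat\theta$, see [10]. This span contains $\phi(\hat\theta)$ for every function $\phi$. By Stein's identity,
$$s_j:=\mathbb E\langle v_j,Jv_j\rangle=\mathbb E\big[\langle v_j,Z\rangle\langle v_j,h\rangle\big].$$
The Cauchy–Schwarz and Bessel inequalities give $\sum_js_j^2\le R$. On the other hand,
$$1-s_j=\mathbb E\|(I-J)v_j\|^2\le\mathbb E\|\phi_j(\theta)-\phi_j(\hat\theta)\|^2 .$$
Since $\sum_j|\phi_j'|\le1$ almost everywhere, we have $\sum_j|\phi_j(u)-\phi_j(u')|\le|u-u'|$. Hence $\sum_j(1-s_j)\le R$.

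Adding the two bounds and using $s^2-s+1\ge3/4$, we get $m\le8R/3$. As $R\ge1$, also $m+1\le4R$. $\square$

We can now bound the effect of any correct convex constraint.

**Lemma 3.** *If $F\subset K$ is closed and convex and contains $\theta$, then*
$$R_F(\theta)\le132\min(k^{1/3},\omega^{1/2})\,R^G(\theta).$$

**Proof.** Since $\theta\in F\subset K$,
$$\|\Pi_FY-\theta\|^2\le\|Z\|^2-\|Y-\Pi_FY\|^2\le\|Z\|^2-\|Z-h\|^2\le2\langle Z,h\rangle .$$
So it suffices to show that $D=\mathbb E\langle Z,h\rangle$ is at most $66\min(k^{1/3},\omega^{1/2})R$.

First, we round to the numbers $a_j$ of Lemma 2. For $1\le j<m$ let $\Delta_j=a_{j+1}-a_j$ and $\lambda_j=(a_j+a_{j+1})/2$. The function $\psi(u)=a_1+\sum_j\Delta_j1\{u>\lambda_j\}$ sends $u$ to a nearest $a_j$. Put
$$z_j=1\{\hat\theta>\lambda_j\}-1\{\theta>\lambda_j\},\qquad z=\sum_j\Delta_jz_j=\psi(\hat\theta)-\psi(\theta).$$
Coordinatewise, $|\hat\theta-\psi(\hat\theta)|\le|h|+|\theta-\psi(\theta)|$. By Lemma 2 and the triangle inequality,
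$$\mathbb E\|\hat\theta-\psi(\hat\theta)\|^2\le9R,\qquad\mathbb E\|z\|^2\le36R .$$
Write $h=(\hat\theta-\psi(\hat\theta))+z+(\psi(\theta)-\theta)$. The last term is deterministic. Since $Y-\hat\theta=Z-h$, equation (4) gives $\langle Z,\hat\theta-\psi(\hat\theta)\rangle=\langle h,\hat\theta-\psi(\hat\theta)\rangle$. Hence
$$D\le3R+\mathbb E\langle Z,z\rangle. \tag{9}$$

Second, we use the width. By Dilworth's theorem [5], $\mathcal X$ splits into $\omega$ chains. On each chain, $\{\hat\theta>\lambda_j\}$ and $\{\theta>\lambda_j\}$ are initial segments, and the second is deterministic. For $\mu>0$, the variable $\langle Z,z_j\rangle-\mu\|z_j\|^2$ is therefore bounded by a sum of $2\omega$ maxima of Gaussian random walks with drift $-\mu$, started at zero. By comparison with Brownian motion, each maximum has mean at most $1/(2\mu)$. Thus
$$\mathbb E\langle Z,z_j\rangle\le\mu\,\mathbb E\|z_j\|^2+\omega/\mu .$$
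At a given point all nonzero $z_j$ have the same sign, so $\sum_j\Delta_j^2\|z_j\|^2\le\|z\|^2$. Take $\mu=\omega^{1/2}\Delta_j$, multiply by $\Delta_j$ and sum over $j$. This gives $\mathbb E\langle Z,z\rangle\le\omega^{1/2}(36R+m)$, and hence $D\le42\,\omega^{1/2}R$.

Third, we use the number of points. Since $D\le\sqrt{kR}$, we may assume that $R\le k^{1/3}$. Put
$$\tau=(k^{1/3}/R)^{1/4}\ge1,\qquad\Delta=\tau k^{-1/3}.$$
By (4), $\mathbb E\langle Z,z_j\rangle=\mathbb E\langle h,1\{\hat\theta>\lambda_j\}\rangle\le\sqrt{kR}$. The indices with $\Delta_j\le\Delta$ therefore contribute at most $m\Delta\sqrt{kR}=mk^{1/3}/\tau\le3k^{1/3}R$ to $\mathbb E\langle Z,z\rangle$.

Let $z'=\sum_{j:\Delta_j>\Delta}\Delta_jz_j$. Then $|z'_x|\le|z_x|$. Each nonzero $|z'_x|$ exceeds $\Delta$, so also $|z'_x|\le z_x^2/\Delta$. Using $|Z_x|\le\tau+\tau^{-2}|Z_x|^3$ and $\mathbb EZ_x^6=15$, we get
$$\mathbb E\langle Z,z'\rangle\le\frac{\tau}{\Delta}\,36R+\tau^{-2}\sqrt{15k\cdot36R}\le60\,k^{1/3}R .$$
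Now (9) gives $D\le66\,k^{1/3}R$. $\square$

Together the three lemmas give the upper bounds in (1) and (2).

**Theorem 1.** *For either loss, and every partial order with $k\ge2$ points and width $\omega$,*
$$\Lambda(\mathcal X)\le400\min(k^{1/3},\omega^{1/2}).$$

**Proof.** Fix $\delta$. By compactness, it suffices to bound $\limsup\rho_n(p_n)$ along subsequences on which $p_n$ converges to some $q\ge\delta$. Lemma 1 applies along such subsequences, and we compare the two sums in (7) term by term.

If $|B|=1$, both terms equal $c_B(1-q_B)>0$. If $|B|\ge2$, then $R^G(\theta_{n,B})-q_B|B|\ge R^G(\theta_{n,B})/3\ge1/2$. The set $B$ has at most $k$ points and width at most $\omega$. By Lemma 3, the ratio of the two terms is at most $396\min(k^{1/3},\omega^{1/2})$. $\square$

## 3 Comparison of the estimators

We now construct distributions at which the Grenander estimator is the better of the two. On a chain, one flat region of length two is enough, if it is placed next to a small jump.

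**Lemma 4.** *There are a finite chain and a decreasing vector $\theta$ on it, with one flat region of length two and all others of length one, such that $R^*(\theta)>R^G(\theta)$.*

**Proof.** Take the chain $\{-L+1,\dots,L\}$ and the cone $F=\{f\in K:f_0=f_1\}$. For $\mu>0$ let $\theta_i=\mu1\{i\le-1\}$. It is enough to find $\mu$ and $L$ with $R_F(\theta)>R_K(\theta)$. Indeed, by (6), we can then add to $\theta$ a small decreasing vector whose only tie is between the points $0$ and $1$.

Let $Y=\theta+Z$. For $\lambda\in\mathbb R$ define $S_u$, $-L\le u\le L$, by $S_0=0$ and $S_u-S_{u-1}=\lambda-Y_u$. Its mean is
$$e_\lambda(u)=\begin{cases}\lambda u,&u\ge0,\\-\lambda+(|u|-1)(\mu-\lambda),&u\le-1.\end{cases}$$
By (4), the set $\{\Pi_KY>\lambda\}$ maximises $Y(A)-\lambda|A|$ over lower sets $A$. So it equals $\{i\le u\}$, where $u$ is the almost surely unique minimiser of $S$. In the same way, $\{\Pi_FY>\lambda\}=\{i\le u'\}$, where $u'$ minimises $S$ over the nonzero indices. The two sets differ only on the event $E_\lambda=\{S_u>0\text{ for all }u\ne0\}$. From the identity
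$$(f_i-\theta_i)^2=2\int(\lambda-\theta_i)\big(1\{f_i>\lambda\}-1\{\theta_i>\lambda\}\big)\,d\lambda$$
we obtain
$$R_F(\theta)-R_K(\theta)=2\int_{\mathbb R}\mathbb E\big[e_\lambda(u');E_\lambda\big]\,d\lambda. \tag{10}$$

First, consider $\lambda\notin[0,\mu]$, and let $\nu$ be its distance from $[0,\mu]$. Then $e_\lambda\ge-\mu-\nu L$. In one of the two directions away from zero, all $L$ steps of $S$ have mean at most $-\nu$. Let $\pi_L$ be the probability that a centred Gaussian walk stays positive for $L$ steps, so that $\pi_L\to0$. On that event, the likelihood ratio of drift $-\nu$ to drift zero is at most $e^{-\nu^2L/2}$. Hence $\mathbb P(E_\lambda)\le\pi_Le^{-\nu^2L/2}$. These $\lambda$ contribute to the integral in (10) at least
$$-2\pi_L\int_0^\infty(\mu+\nu L)e^{-\nu^2L/2}\,d\nu,$$
which tends to zero as $L\to\infty$.

Second, consider $0<\lambda<\mu$. Extend $S$ to all integers. It drifts to $+\infty$ in both directions. Let $V_+=\min_{u\ge1}S_u$, attained at $\sigma$, and let $V_-=\min_{u\le-1}S_u$. We have $e_\lambda\ge-\lambda$ everywhere, $e_\lambda(1)=\lambda$, and $e_\lambda(u)\ge2\lambda$ for $u\ge2$. Fatou's lemma now gives
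$$\liminf_{L\to\infty}\{R_F(\theta)-R_K(\theta)\}\ge2\int_0^\mu\lambda\,Q(\lambda)\,d\lambda,$$
where
$$Q(\lambda)=\mathbb P(0<V_+<V_-)-\mathbb P(0<V_-<V_+)+\mathbb P(0<V_+<V_-,\ \sigma\ge2).$$

Third, we show that $Q>0$ on $(0,\mu)$ when $\mu$ is small. For a standard Gaussian walk $W$ started at zero, let
$$G_j(dz)=\mathbb P(W_j<W_i\text{ for all }0\le i<j,\ -W_j\in dz),\qquad j\ge0 .$$
The sum $\sum_jG_j$ is the renewal measure of the descending ladder heights, so it gives mass at most $C(1+z)$ to $[0,z]$.

Consider a Gaussian walk whose first step has mean $\alpha$ and whose later steps have mean $\nu>0$. Split the path at its minimum over positive times, and change the drift to zero on the steps between time $1$ and the minimum. This shows that the minimum occurs at time $j+1$ and value $v$ with density
$$\beta(\nu)\int\varphi(v+z-\alpha)\,e^{-\nu z-\nu^2j/2}\,G_j(dz).$$
Here $\varphi$ is the standard normal density, and $\beta(\nu)>0$ is the probability that a walk with drift $\nu$ stays positive forever. For $|\alpha|\le1$ the integrand is at most $Ce^{-(v+z)^2/4}$. By dominated convergence, as $\alpha,\nu\to0$ the density divided by $\beta(\nu)$ tends to
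$$g_j(v)=\int\varphi(v+z)\,G_j(dz)\qquad\text{in }L^1\big(\{0,1,\dots\}\times(0,\infty)\big).$$

The two sides of $S$ are independent, with $(\alpha,\nu)=(\lambda,\lambda)$ and $(\alpha,\nu)=(-\lambda,\mu-\lambda)$. After division by $\beta(\lambda)\beta(\mu-\lambda)$, the first two terms of $Q$ therefore have the same limit. As $\mu\to0$, uniformly in $0<\lambda<\mu$,
$$\frac{Q(\lambda)}{\beta(\lambda)\beta(\mu-\lambda)}\to\sum_{j\ge1}\sum_{j'\ge0}\iint_{0<v<v'}g_j(v)g_{j'}(v')\,dv\,dv'>0 .$$
It remains to fix a small $\mu$ and then take $L$ large. $\square$

**Theorem 2.** *There are $c>0$ and $k_0$ with the following property. For every $k\ge k_0$ there are decreasing probability mass functions $p_n$ on $\{1,\dots,k\}$, bounded away from zero and with flat regions not depending on $n$, such that $\lim_n\rho_n(p_n)\ge1+c$ for both losses.*

**Proof.** Take $\theta$ from Lemma 4. Let $k_0$ be its length, and put $\varepsilon=R^*(\theta)-R^G(\theta)>0$. Choose a decreasing probability mass function $q$ with $\max q\le2\min q$, having $\lfloor k/k_0\rfloor$ level sets of length $k_0$ and all others of length one. Put $p_n=q_B+\sqrt{q_B/n}\,(\theta-\bar\theta)$ on each level set $B$ of length $k_0$, and $p_n=q$ elsewhere. For large $n$ this is a decreasing probability mass function.

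The weights $c_B$ in (7) are within a factor of two of each other, and the Gaussian risk on $B$ is at most $|B|$. Hence
$$\lim_n\rho_n(p_n)-1\ge\frac{\lfloor k/k_0\rfloor\,\varepsilon}{2k}\ge\frac{\varepsilon}{4k_0}.\qquad\square$$

We turn to large ratios. Antichains are a known source of Gaussian complexity in isotonic regression, see [7]. We use them to produce a bias that appears only after pooling.

Call $\mathcal X$ *layered* if it is partitioned into a sequence of nonempty layers with two properties. If $x\prec x'$, then $x$ lies in an earlier layer than $x'$. Each point is comparable to some point of each adjacent layer. It follows that, if $f\in K$ equals $v$ throughout a layer, then $f\ge v$ on all earlier layers and $f\le v$ on all later ones.

For an integer $t\ge2$, a *band* consists of $3t$ consecutive layers. We group its first $2t$ layers into consecutive pairs $S_1,\dots,S_t$, and let $T$ be the union of its last $t$ layers. Put
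$$\Gamma(T)=\max\{Z(U):U\text{ is a lower set of }T\}.$$
If the first layer of $T$ has at least $N$ points, then selecting those with $Z_x>0$ shows that
$$\mathbb E\,\Gamma(T)\ge N/\sqrt{2\pi}. \tag{11}$$

**Lemma 5.** *Let $\mathcal X$ be layered, and let $\theta^0\in K$ be constant on each layer. Suppose that there are $M$ disjoint bands, and positive $N,\kappa,\Delta,\gamma$, such that in each band:*

- *every layer has between $N$ and $\kappa N$ points;*
- *$\theta^0$ drops by $\Delta$ between successive layers;*
- *$\mathbb E\,\Gamma(T)\ge\gamma N$.*

*If $t^2\Delta\ge\gamma$ and $96\kappa t\le\gamma^2N$, then there is $\theta\in K$ with*
$$\|\theta-\theta^0\|_\infty\le\Delta,\qquad R^*(\theta)\ge\frac{M\gamma^2N}{24\kappa t}.$$

**Proof.** On each $S_i$ of each band, replace $\theta^0$ by the midpoint of its two values. List these sets and all remaining single points in order of their layers. Add a vector of sup norm at most $\Delta/2$ that is constant on each item and strictly decreasing along the list. The resulting $\theta\in K$ has exactly these items as its flat regions. It drops by at least $2\Delta$ from $S_i$ to $S_{i+1}$.

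Let $\eta=\Pi_{K(\theta)}(\theta+Z)$ and $r=\theta+Z-\eta$, and fix a band. If $\eta$ is constant on $S_1\cup\dots\cup S_t$, its squared error on the band is at least
$$2N\cdot4\Delta^2\cdot\frac{t(t^2-1)}{12}\ge\frac{N\Delta^2t^3}{2}\ge\frac{\gamma^2N}{2t}.$$

Otherwise, $\eta$ drops strictly from some $S_i$ to $S_{i+1}$. Let $A$ be the union of all layers of $\mathcal X$ up to the end of $S_i$. It has the form $\{\eta>\lambda\}$, so $r(A)=0$ by (4). Let $U$ attain $\Gamma(T)$, and put $B=S_{i+1}\cup\dots\cup S_t\cup U$. Then $1_{A\cup B}\in K(\theta)$, and (4) gives $r(B)\le0$. Hence
$$(\eta-\theta)(B)\ge Z(B)\ge\Gamma(T)-\Xi,\qquad\Xi=\max_{1\le j\le t}|Z(S_j\cup\dots\cup S_t)| .$$

The Poincaré inequality gives $\operatorname{Var}\Gamma(T)\le|T|\le\kappa tN$. By the inequalities of Chebyshev and Kolmogorov,
$$\mathbb P\big(\Gamma(T)<\tfrac34\gamma N\big)+\mathbb P\big(\Xi>\tfrac14\gamma N\big)\le\frac{48\kappa t}{\gamma^2N}\le\frac12 .$$
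So $\Gamma(T)-\Xi\ge\gamma N/2$ with probability at least $1/2$. On this event, since $|B|\le3\kappa tN$, the Cauchy–Schwarz inequality bounds the squared error on $B$ below by $\gamma^2N/(12\kappa t)$.

Thus, with probability at least $1/2$, the squared error on the band is at least $\gamma^2N/(12\kappa t)$, whichever case occurs. Summing over the bands finishes the proof. $\square$

The extremal partial order is a stack of antichains between two long chains. Let $N=t^4$, $s=3t^2$ and $\Delta=t^{-2}$. Take disjoint sets $A_0,\dots,A_{s+1}$, where $A_0$ and $A_{s+1}$ are chains with $t^6$ points each, and $A_1,\dots,A_s$ are antichains with $N$ points each. Let every point of $A_i$ precede every point of $A_j$ when $i<j$. The resulting order $\mathcal X_t$ has $k=5t^6$ points and width $t^4$. Put $\theta^0=-j\Delta$ on $A_j$.

**Lemma 6.** *On $\mathcal X_t$ we have $R^G(\theta^0)\le Ct^2$.*

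**Proof.** We construct a point close to $\theta^0+Z$ whose projection is known exactly. For $1\le j\le s$, split $A_j$ into $A_j^+$ and $A_j^-$ according to the sign of $Z_x$. Put also $A_0^-=A_0$ and $A_{s+1}^+=A_{s+1}$. Define $\tilde\theta=\theta^0\pm\Delta/2$ on $A_j^\pm$. Then $\tilde\theta\in K$, it is constant on each $A_j^-\cup A_{j+1}^+$, and $\|\tilde\theta-\theta^0\|^2=5t^2/4$.

For $1\le j\le s$, the variable $|Z(A_j^\pm)|$ has mean $P=N/\sqrt{2\pi}$ and variance at most $N$. Let $E$ be the event that $|Z(A_j^\pm)|\ge P/2$ and $\|Z|_{A_j}\|^2\le2N$ for all these $j$ and both signs. By Chernoff bounds, $\mathbb P(E^c)\le Cse^{-cN}$. The loss is always at most $\|Z\|^2$, so $E^c$ contributes at most $Ck\,\mathbb P(E^c)^{1/2}\le C$ to the risk.

On $E$ define
$$\xi=\begin{cases}
P\,Z/|Z(A_j^\pm)|&\text{on }A_j^\pm,\ 1\le j\le s,\\
Z-\Pi Z-P/t^6&\text{on }A_0,\\
Z-\Pi Z+P/t^6&\text{on }A_{s+1},
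\end{cases}$$
where $\Pi$ is the projection onto the decreasing vectors on the chain in question. Let $f\in K$. By (4), the two terms $Z-\Pi Z$ contribute a nonpositive amount to $\langle\xi,f\rangle$. The other terms contribute
$$P\sum_{j=0}^s\big(\text{a weighted mean of }f\text{ on }A_{j+1}^+\ -\ \text{a weighted mean of }f\text{ on }A_j^-\big)\le0 .$$
All contributions vanish for $f=\tilde\theta$. Hence $\Pi_K(\tilde\theta+\xi)=\tilde\theta$, and
$$\|\Pi_K(\theta^0+Z)-\theta^0\|\le2\|\tilde\theta-\theta^0\|+\|Z-\xi\| .$$

On $E$, for $1\le j\le s$, the squared norm of $Z-\xi$ on $A_j^\pm$ is at most $8NP^{-2}(|Z(A_j^\pm)|-P)^2$. This has mean at most $C$. For the chains we use the classical identity $\mathbb E\|\Pi Z\|^2=\sum_{i\le t^6}1/i$, see [8, 12]. Since $\Pi$ preserves sums, the cross term has mean zero, and each chain contributes at most
$$\sum_{i\le t^6}\frac1i+\frac{P^2}{t^6}\le Ct^2 .$$
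Therefore $\mathbb E[\|Z-\xi\|^2;E]\le C(s+t^2)\le Ct^2$. $\square$

This yields the main result.

**Theorem 3.** *There is an absolute $c>0$ such that, for either loss and all integers $k\ge2$ and $\omega\ge1$,*
$$c\min(k^{1/3},\omega^{1/2})\le\max_{\substack{2\le|\mathcal X|\le k\\ \operatorname{width}(\mathcal X)\le\omega}}\Lambda(\mathcal X)\le400\min(k^{1/3},\omega^{1/2}).$$

**Proof.** The upper bound is Theorem 1. For the lower bound, note that $\mathcal X_t$ is layered, with each point of the two chains forming its own layer. Its $3t^2$ antichains form $M=t$ bands. For $t\ge9$, Lemma 5 applies with $\kappa=1$ and, by (11), with $\gamma=1/\sqrt{2\pi}$. It gives $\theta$ with $R^*(\theta)\ge t^4/(48\pi)$. By (6) and Lemma 6,
$$R^G(\theta)\le2R^G(\theta^0)+10t^6\Delta^2\le Ct^2 .$$
Now (8) shows that $\Lambda(\mathcal X_t)\ge ct^2$.

Choose the largest integer $t\ge0$ with $5t^6\le k$ and $t^4\le\omega$. If $t\ge9$, the claim follows. Otherwise $\min(k^{1/3},\omega^{1/2})$ is bounded by an absolute constant. In that case it suffices to note that $\Lambda\ge1$, because the estimators coincide when $p$ has no ties. $\square$

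Finally, we consider the grid $\{1,\dots,L\}^d$, so that $k=L^d$. From here on, constants may depend on $d$. Let
$$\theta^0_x=\Delta\sum_{i=1}^d\Big(\frac{L+1}2-x_i\Big).$$
Translation invariance now takes the place of the explicit construction in Lemma 6.

**Lemma 7.** *For $L\ge2$, $\Delta>0$ and every integer $a\ge1$,*
$$R^G(\theta^0)\le Ck\Big(a^{-d}+a^2\Delta^2+\frac{a\log L}{L}+\frac{\log L}{L^2\Delta^2}\Big).$$

**Proof.** Let $h=\Pi_K(\theta^0+Z)-\theta^0$, $b=\mathbb Eh$ and $R=\mathbb E\|h\|^2$. By (5), $\|h\|_\infty\le\|Z\|_\infty$. Hence $b_x^2\le\mathbb Eh_x^2\le C\log L$ for all $x$.

First, we show that the bias $b$ is decreasing. Extend $\theta^0$ and the independent noise to $\mathbb Z^d$. Let $e_i$ be a coordinate vector, and put $\mathcal X'=\mathcal X-e_i$. The set $\mathcal X\cap\mathcal X'$ is a lower set of $\mathcal X$ and an upper set of $\mathcal X'$. Fitting on a lower set restricts the maximum in (5), and fitting on an upper set restricts the minimum. So at $x\in\mathcal X\cap\mathcal X'$, the fit on $\mathcal X'$ is at most the fit on $\mathcal X\cap\mathcal X'$, which is at most the fit on $\mathcal X$. Since $\theta^0$ is affine, the error at $x$ of the fit on $\mathcal X'$ has the law of $h_{x+e_i}$. Thus $b_{x+e_i}\le b_x$.

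Second, we bound the bias. Every decreasing $f$ on $\{1,\dots,L\}$ satisfies
$$\|f-\bar f\|_1\le\frac4L\sum_u\Big(\frac{L+1}2-u\Big)f_u .$$
Indeed, both sides equal $2j(L-j)/L$ for $f=1_{\{1,\dots,j\}}$, and every decreasing $f$ is a constant plus a nonnegative combination of these. Let $\mathcal A_i$ denote averaging over coordinate $i$, which is an $l_1$ contraction. Since $b$ sums to zero, telescoping gives
$$\|b\|_1\le\sum_{i=1}^d\|b-\mathcal A_ib\|_1\le\frac{4}{L\Delta}\langle\theta^0,b\rangle .$$
By (4), $\langle Z-h,\theta^0+h\rangle=0$. Hence $\langle\theta^0,b\rangle=\mathbb E\langle Z,h\rangle-R\le\sqrt{kR}$, and
$$\|b\|^2\le\|b\|_\infty\|b\|_1\le\frac{C\sqrt{kR\log L}}{L\Delta}. \tag{12}$$

Third, suppose that $a<x_i\le L-a$ for all $i$, and let $Q_x^\pm=x\pm\{0,\dots,a-1\}^d$. The fitted value at $x$ lies between the averages of the fit over $Q_x^+$ and over $Q_x^-$. Therefore
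$$|h_x|\le da\Delta+\max_\pm|\operatorname{Av}_h(Q_x^\pm)| .$$
Each average is an $a^{-d/2}$-Lipschitz function of $Z$, so its second moment is at most $a^{-d}+\operatorname{Av}_{b^2}(Q_x^\pm)$. There are at most $2dak/L$ other points $x$, and each contributes at most $C\log L$ to $R$. Summing over $x$, we get
$$R\le Ck\Big(a^{-d}+a^2\Delta^2+\frac{a\log L}L\Big)+C\|b\|^2 .$$
By (12), the last term is at most $R/2+Ck\log L/(L\Delta)^2$, and the claim follows. $\square$

For $d=2$ we need more than (11). We use Shor's lower bound for up-right matching [13], in the equivalent form given by Hall's marriage theorem. Let $\zeta_1,\dots,\zeta_\nu$ be uniform points in the unit square and $\varepsilon_1,\dots,\varepsilon_\nu$ uniform signs, all independent. Then, for large $\nu$,
$$\mathbb E\max_U\sum_{i:\zeta_i\in U}\varepsilon_i\ge c\sqrt\nu\,(\log\nu)^{3/4}, \tag{13}$$
where $U$ ranges over the lower sets of the square. The next lemma only transfers this result to Gaussian noise.

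**Lemma 8.** *For large $s$, $\ \mathbb E\,\Gamma(\{1,\dots,s\}^2)\ge cs(\log s)^{3/4}$.*

**Proof.** Take $\nu=\lceil s^2\log s\rceil$, and divide the square into $s^2$ equal cells. The largest cell count $n_{\max}$ has mean at most $C\log s$. The cells contained in a lower set $U$ form a lower set of the grid. At most $2s$ other cells meet $U$, since there is at most one on each diagonal. Restricting (13) to unions of cells therefore costs at most $Cs\log s$.

Condition on the points. By Jensen's inequality, the expected maximum with signs is at most $\sqrt{\pi/2}$ times the expected maximum with standard Gaussian variables. Adding independent Gaussian noise, so that every cell sum has variance $n_{\max}$, can only increase the latter. Hence
$$cs(\log s)^{5/4}\le C\sqrt{\log s}\ \mathbb E\,\Gamma(\{1,\dots,s\}^2)+Cs\log s,$$
which proves the lemma. $\square$

**Theorem 4.** *For either loss, every $d\ge2$ and all sufficiently large $L$, the bounds (3) hold.*

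**Proof.** Let $a=\lfloor(L/\log L)^{1/(d+1)}\rfloor$ and $\Delta=a^{-1-d/2}$. Each of the four terms in Lemma 7 is then at most $a^{-d}$. By (6),
$$R^G(\theta)\le Cka^{-d}\qquad\text{whenever }\|\theta-\theta^0\|_\infty\le\Delta. \tag{14}$$

The grid is layered by $j=x_1+\dots+x_d$. For $L/2\le j\le L$, layer $j$ has $\binom{j-1}{d-1}$ points. These sizes lie between $N$ and $\kappa N$, where $N\asymp L^{d-1}$ and $\kappa$ depends only on $d$. Put
$$\gamma=\begin{cases}c_0(\log L)^{3/4},&d=2,\\1/\sqrt{2\pi},&d\ge3,\end{cases}\qquad t=\big\lceil\sqrt{\gamma/\Delta}\,\big\rceil,$$
with $c_0$ chosen below. Then $t\to\infty$ and $t=o(L)$. For large $L$, these layers contain $M\ge cL/t$ disjoint bands, and $96\kappa t\le\gamma^2N$.

We check that $\mathbb E\,\Gamma(T)\ge\gamma N$ in each band. For $d\ge3$ this is (11). For $d=2$, let $j_0$ be the first layer of $T$ and let $s=\lfloor t/2\rfloor$. Consider the $s\times s$ squares with least points $(1+is,\ j_0-1-is)$, for integers $0\le i\le(j_0-2)/s$. They lie in $T$, there are at least $L/(3s)$ of them, and points in different squares are incomparable.

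Let $V$ be the set of points of $T$ that lie outside the squares and precede a point of some square. The union of $V$ with any choice of lower sets of the squares is a lower set of $T$. Since $V$ is deterministic and $s\ge L^{1/4}$ for large $L$, Lemma 8 gives $\mathbb E\,\Gamma(T)\ge cL(\log L)^{3/4}$. The constant here does not depend on $c_0$, so the required bound holds when $c_0$ is small.

Lemma 5 now provides $\theta\in K$ with $\|\theta-\theta^0\|_\infty\le\Delta$ and
$$R^*(\theta)\ge cLN\gamma^2/t^2\ge ck\gamma\Delta .$$
The right side tends to infinity. By (8) and (14), $\Lambda\ge c\gamma\Delta a^d=c\gamma a^{d/2-1}$, which is (3). $\square$

In [3], level sets are further divided into their connected components. All flat regions in our examples are connected under comparability, so the lower bounds also hold with that convention. Each lower bound comes from a limit along the full sequence of sample sizes, and so gives a counterexample at every sufficiently large $n$.

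We have not determined the best constants in (1), and we do not claim that the rates in (3) are sharp. Lemma 3 is non-asymptotic, but Theorem 1 is not. It remains open whether its bound holds for every $n$, without a lower bound on the probabilities.
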